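# Sharp One-Bit-Matching Theorems for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit-matching conjecture asserts that independent component analysis (ICA) succeeds once the kurtosis signs of the model probability density functions (pdf's) agree with those of the sources. Liu, Chiu, and Xu (2004) proved it for the global maximum of a prewhitened objective, truncated at fourth order, with unskewed models. We strengthen their theorem in three ways. First, sign matching is replaced by a necessary and sufficient condition, which can tolerate one wrong sign. Second, zero model skewness is replaced by an inequality with the best possible constant. Third, truncation and prewhitening are both removed. For a pair of tanh-type models with small gain, we prove that the exact likelihood is maximized only at separating matrices, for arbitrary sign-matched sources with finite sixth moments. The bound on the gain does not depend on the number of sources and cannot be enlarged by more than a constant factor.

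## 1 Introduction

In ICA, a vector $\mathbf s$ of $n\ge2$ independent sources is observed through $\mathbf x=\mathbf{As}$ with $\mathbf A$ invertible. One looks for a matrix $\mathbf W$ such that

$$\mathbf y=\mathbf{Wx}=\mathbf{Rs},\qquad \mathbf R=\mathbf{WA},\tag{1.1}$$

returns the sources. We call $\mathbf R$ *separating* if it has exactly one nonzero entry in each row and column. The sources have zero mean, unit variance, skewness $\gamma_j=Es_j^3$, and finite kurtosis $\nu_j=Es_j^4-3$.

Given model pdf's $p_1,\dots,p_n$, the Infomax and maximum likelihood approaches (Bell & Sejnowski, 1995; Cardoso, 1997) maximize

$$L(\mathbf R)=\log|\det\mathbf R|+\sum_{i=1}^nE\log p_i(\mathbf r_i\cdot\mathbf s),\tag{1.2}$$

where $\mathbf r_i$ is the $i$th row of $\mathbf R$. Crude models often suffice. Xu, Cheung, and Amari (1998) conjectured that it is enough to pair the models with the sources so that their kurtosis signs agree. The Extended Infomax algorithm (Lee, Girolami, & Sejnowski, 1999) likewise uses only one supergaussian and one subgaussian model.

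Liu, Chiu, and Xu (2004) restricted $\mathbf R$ to be orthogonal by prewhitening, and replaced the pdf of each output by its fourth-order Gram-Charlier expansion. Up to a constant, these steps turn $L$ into

$$J(\mathbf R)=J_3(\mathbf R)+J_4(\mathbf R)=\sum_{i,j}a_i\gamma_jr_{ij}^3+\sum_{i,j}k_i\nu_jr_{ij}^4,\tag{1.3}$$

$$a_i=\frac16\int gH_3\log p_i,\qquad k_i=\frac1{24}\int gH_4\log p_i,\tag{1.4}$$

with $g$ the standard gaussian pdf and $H_l$ the Hermite polynomials. For their unskewed models, $a_i=0$ and $k_i$ carries the sign of the model kurtosis. Their main theorem says that the global maximizers of $J_4$ are separating when the signs of the $k_i$ match those of the $\nu_j$. They examined skewed models by simulation only.

Later work on the conjecture has largely stayed with $J_4$. Its local maxima were studied by Ma, Liu, and Xu (2005), by Ma, Chen, and Amari (2006), and by Xu (2007), who also considered partial separation under partial matching. For equal positive weights, they were classified by Boumal (2024) and Jin (2026). Zarzoso, Comon, and Phlypo (2010) proved that $J_4$ is a contrast under sign matching and that distinct weights sort the outputs. Third and fourth cumulants were combined by Virta, Nordhausen, and Oja (2015), but through their squares, so that no conflict of signs arises.

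For the exact objective 1.2 and related algorithms, local stability of separating points is well understood (Cardoso & Laheld, 1996; Amari, Chen, & Cichocki, 1997; Forré, 2026). It is also known that no fixed nonlinearity serves all sources (Mathis & Douglas, 2002), and spurious maxima have been observed under sign matching (Ge & Ma, 2010).

We remove the hypotheses of Liu et al. (2004) in three stages.

1. Theorem 1 determines, for all real $k_i$ and $\nu_j$, whether the global maximizers of $J_4$ are all separating.
2. Theorem 2 admits skewed models under a sharp inequality. Skewness is harmless, whatever its size, if all kurtoses have one sign or if all $|a_i|$ are equal.
3. Theorem 3 removes the truncation. Theorem 4 also removes prewhitening, and proves the conjecture for equation 1.2 itself with an explicit pair of model pdf's.

Like the theorem they extend, these separation guarantees concern global maxima of the population objective.

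Section 2 contains the proofs. Section 3 shows that the conditions on skewness and gain are sharp, and section 4 concludes.

## 2 Theorems on the One-Bit-Matching Conjecture

Label the models and the sources so that $k_1\ge\dots\ge k_n$ and $\nu_1\ge\dots\ge\nu_n$. Put

$$w_{ij}=k_i\nu_j,\qquad \Delta=\min_{i\ne j}(w_{ii}+w_{jj}),\qquad \ell(\mathbf R)=n-\sum_{i,j}r_{ij}^4.\tag{2.1}$$

For the objective $J$, the bit of model $i$ is the sign of $k_i$, whether or not the model is skewed. One-bit matching thus means that $w_{ii}>0$ for all $i$. For orthogonal $\mathbf R$ we have $\ell(\mathbf R)\ge0$, with equality exactly when $\mathbf R$ is separating.

A *matching* is a set $S$ of cells $(i,j)$, no two in the same row or column. It is *perfect* if it has $n$ cells. We write $w(S)=\sum_{(i,j)\in S}w_{ij}$, and similarly for other arrays. By the rearrangement inequality, every perfect matching $T$ satisfies

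$$w(T)\le\sum_iw_{ii}=J_4(\mathbf I).\tag{2.2}$$

### 2.1 On the Exact Condition for Separation

**Lemma 1.** *For every orthogonal $\mathbf R$, there are independent, identically distributed random perfect matchings $M,M'$ with $\Pr\{(i,j)\in M\}=r_{ij}^2$. With $S=M\cap M'$ and $d=n-|S|$,*

$$\Pr\{(i,j)\in S\}=r_{ij}^4,\qquad J_4(\mathbf R)=Ew(S),\qquad \ell(\mathbf R)=Ed,$$

*and $d$ never equals 1.*

**Proof.** The matrix $(r_{ij}^2)$ is doubly stochastic, hence a convex combination of permutation matrices (Birkhoff, 1946). Draw $M$ and $M'$ independently from this combination. The identities follow from independence. Two permutations that agree in $n-1$ places are equal, so $d\ne1$. ∎

Double stochasticity has long been used in ICA (Comon, 1994; Xu, 2007), and overlaps of permutations appear in work on the squared norm of doubly stochastic matrices (Tripathi, 2024). What we exploit is that $d\ne1$, so that one negative weight can be paid for by a second, positive one.

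**Lemma 2.** *Let $\Delta\ge0$, and let $S$ be a matching with $n-d$ cells, $d\ge2$. There are a perfect matching $T$ and an integer $h\ge d$ such that*

$$w(T)\ge w(S)+h\Delta/2,\qquad |T\setminus S|\le2h.\tag{2.3}$$

**Proof.** At most one diagonal weight is negative. We first find index sets $U,V$, with $k_i,\nu_i\ge0$ on $U$ and $k_i,\nu_i\le0$ on $V$, and change $S$ into a matching $S'\subset(U\times U)\cup(V\times V)$ with $w(S')\ge w(S)$.

Suppose no diagonal weight is negative. Let $l$ be the last index with $k_l>0$ or $\nu_l>0$, or $l=0$ if there is none. Then $U=\{i\le l\}$ and $V=\{i>l\}$ have the required signs. Delete the cells of $S$ in $U\times V$ and $V\times U$, whose weights are nonpositive.

Suppose instead that $w_{ll}<0$. Transposing if necessary, assume $k_l>0>\nu_l$. All other diagonal weights are positive. Hence $k_i,\nu_i>0$ on $U=\{i<l\}$, and $k_i,\nu_i<0$ on $V=\{i>l\}$. Delete the cells of negative weight. The remaining cells lie in $(U\cup\{l\})\times U$ or in $V\times(V\cup\{l\})$. If a cell $(l,j)$ remains, counting shows that some row $i\in U$ is empty, and we move the cell to $(i,j)$. If a cell $(i,l)$ remains, some column $j\in V$ is empty, and we move the cell to $(i,j)$. By the ordering, neither move decreases the weight.

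In both cases put $h=n-|S'|\ge d$. The set $U$ contains equally many empty rows and empty columns. Pair them in increasing order. The $e$th pair from the end has both indices at most $\max U-e+1$, so its weight is at least the diagonal weight at that index. Treat $V$ in the same way, counting from its beginning. In the second case, also add $(l,l)$.

This gives a perfect matching $T$. The weights of the $h$ added cells dominate diagonal weights at $h$ distinct indices. Averaging over pairs shows that any $h\ge2$ diagonal weights sum to at least $h\Delta/2$. Since at most two cells were moved, $|T\setminus S|\le h+2\le2h$. ∎

**Theorem 1.** *Let the $k_i$ and $\nu_j$ be arbitrary real numbers, and consider $J_4$ on the orthogonal matrices.*

1. *All global maximizers are separating if and only if, for all $i\ne j$,*

$$k_i\nu_i+k_j\nu_j\ge0,\quad\text{with strict inequality if }k_i=k_j\text{ or }\nu_i=\nu_j.\tag{2.4}$$

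2. *If $\Delta<0$, no global maximizer is separating.*
3. *If $\Delta\ge0$, then $J_4(\mathbf I)-J_4(\mathbf R)\ge\frac\Delta2\ell(\mathbf R)$. The constant $\Delta/2$ is optimal for every such choice of the $k_i$ and $\nu_j$.*

**Proof.** Let $\Delta\ge0$. Lemma 2 and equation 2.2 give $w(S)\le J_4(\mathbf I)-d\Delta/2$ for every outcome in lemma 1, including those with $d=0$. Taking expectations proves the inequality in part 3.

For the rotation $\mathbf G_\theta$ by an angle $\theta$ in coordinates $i,j$, we have $\ell(\mathbf G_\theta)=4\sin^2\theta\cos^2\theta$ and

$$J_4(\mathbf I)-J_4(\mathbf G_\theta)=2(w_{ii}+w_{jj})\sin^2\theta\cos^2\theta+(k_i-k_j)(\nu_i-\nu_j)\sin^4\theta.\tag{2.5}$$

Take a pair attaining $\Delta$ and let $\theta\to0$. This shows that $\Delta/2$ is optimal. Together with equation 2.2, it also proves part 2. If $\Delta\ge0$ but condition 2.4 fails, expression 2.5 vanishes identically for some pair, which gives nonseparating maximizers. Thus condition 2.4 is necessary.

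Now assume condition 2.4, and suppose $\mathbf R$ is a nonseparating maximizer. Then $w(S)=J_4(\mathbf I)$ for every outcome of positive probability. The outcomes with $M=M'$ show that every matching in the support is optimal. Because $\mathbf R$ is not separating, the support contains two different matchings $M,M'$.

Any two cells $(i,j),(i',j')$ of an optimal matching satisfy $(k_i-k_{i'})(\nu_j-\nu_{j'})\ge0$, since otherwise an exchange would improve it. After relabeling tied rows and tied columns, we may therefore take $M$ to be the diagonal. Let $D$ be the set of indices moved by $M'$. From $w(M\cap M')=J_4(\mathbf I)$ we get $\sum_{i\in D}w_{ii}=0$. All pair sums within $D$ are nonnegative, so they all vanish. By condition 2.4, the $k_i$ with $i\in D$ are distinct, and so are the $\nu_i$. But $M'$ reverses the order of two indices of $D$, which contradicts its optimality. ∎

**Remark 1.** One-bit matching implies $\Delta>0$, so theorem 1 contains the main theorem of Liu et al. (2004). Their example of failure has $k=(3,2,-1)$ and $\nu=(1,-4,-5)$. If $k_2=2$ is replaced by another value in $(0,3]$, the signs remain mismatched, yet all global maximizers are separating exactly when $k_2\le3/4$. Positivity of pair sums is familiar as a condition for *local* stability (Cardoso & Laheld, 1996). Theorem 1 shows that, applied to the sorted pairing, it decides the global problem.

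### 2.2 On Models with Nonvanishing Skewness

**Theorem 2.** *Assume one-bit matching, and let $U=\{i:k_i>0\}$ and $V=\{i:k_i<0\}$. Suppose that*

$$(|a_i|-|a_{i'}|)(|\gamma_{j'}|-|\gamma_j|)\le k_i\nu_j+k_{i'}\nu_{j'}\qquad\text{for all }i,j\in U,\ i',j'\in V.\tag{2.6}$$

*Then every global maximizer of $J$ on the orthogonal matrices is separating. In particular, this holds for all source skewnesses if $U$ or $V$ is empty, or if $|a_1|=\dots=|a_n|$.*

**Proof.** Put $b_{ij}=|a_i\gamma_j|+\max(w_{ij},0)$. For $|r|\le1$,

$$a_i\gamma_jr^3+w_{ij}r^4\le b_{ij}r^2.$$

Since $w_{ij}\ne0$, the inequality is strict when $0<|r|<1$. For nonseparating $\mathbf R$, lemma 1 therefore gives $J(\mathbf R)<Eb(M)\le\max_Tb(T)$, where $T$ ranges over perfect matchings.

If $T$ has a cell $(i,j')\in U\times V$, it also has a cell $(i',j)\in V\times U$. Replacing these by $(i,j)$ and $(i',j')$ changes $b(T)$ by the right side of inequality 2.6 minus its left side, which is nonnegative. So the maximum is attained by some $T\subset(U\times U)\cup(V\times V)$. Place entries $\pi_{ij}=\pm1$ on this $T$ so that $a_i\gamma_j\pi_{ij}\ge0$. The resulting separating matrix $\Pi$ has $J(\Pi)=b(T)>J(\mathbf R)$. ∎

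### 2.3 On the Exact Likelihood

Define

$$\omega=\Big(\max_i|a_i|-\min_i|a_i|\Big)\Big(\max_j|\gamma_j|-\min_j|\gamma_j|\Big).$$

The next lemma handles a wrong sign, skewness, and a remainder together. Because lemma 2 changes only $O(h)$ rows, no factor of $n$ appears.

**Lemma 3.** *Let $\eta\ge0$, and let $F_1,\dots,F_n$ be functions on the unit sphere such that*

$$F_i(\mathbf r)-F_i(\mathbf u)\le\eta(1-\mathbf r\cdot\mathbf u)\tag{2.7}$$

*for every unit vector $\mathbf r$ and every signed coordinate vector $\mathbf u=\pm\mathbf e_j$. Put $\Phi(\mathbf R)=J(\mathbf R)+\sum_iF_i(\mathbf r_i)$, and suppose $\Delta>2\omega+9\eta$. Then for every orthogonal $\mathbf R$ there is a signed permutation matrix $\Pi$ with*

$$\Phi(\Pi)\ge\Phi(\mathbf R)+\tfrac12(\Delta-2\omega-9\eta)\,\ell(\mathbf R).$$

**Proof.** Draw $M$ and $S$ as in lemma 1, and take $T$ and $h$ from lemma 2. If $d=0$, take $T=S$ and $h=0$. Put $K=S\cap T$, $\sigma_{ij}=\operatorname{sign}r_{ij}$, and $\alpha_{ij}=|a_i\gamma_j|$. Let $\Pi$ be the random signed permutation supported on $T$, with entries $\sigma_{ij}$ on $K$ and with $a_i\gamma_j\pi_{ij}\ge0$ on $T\setminus K$. We compare the three parts of $\Phi$.

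For the quartic part, equation 2.3 gives $EJ_4(\Pi)-J_4(\mathbf R)\ge\frac\Delta2Eh$.

For the cubic part, use $a_i\gamma_jr_{ij}^3\le a_i\gamma_j\sigma_{ij}r_{ij}^4+\alpha_{ij}(r_{ij}^2-r_{ij}^4)$ to obtain

$$J_3(\mathbf R)\le E\Big[\sum_Sa_i\gamma_j\sigma_{ij}+\alpha(M\setminus S)\Big]\le E\Big[\sum_Ka_i\gamma_j\sigma_{ij}+\alpha(M\setminus K)\Big].$$

Hence $J_3(\mathbf R)-EJ_3(\Pi)\le E[\alpha(M\setminus K)-\alpha(T\setminus K)]$. These two matchings cover the same rows and columns, and each has at most $2h$ cells. The difference is thus unchanged if the $|a_i|$ and the $|\gamma_j|$ are centered at the midpoints of their ranges. Each centered product lies in $[-\omega/4,\omega/4]$, so $J_3(\mathbf R)-EJ_3(\Pi)\le\omega Eh$.

For the remainder, condition 2.7 shows that a row with a cell $(i,j)\in K$ loses at most $\eta(1-|r_{ij}|)$. There are at most $2h$ other rows, and each loses at most $2\eta$. Moreover,

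$$E\sum_K(1-|r_{ij}|)\le\sum_{i,j}r_{ij}^4(1-|r_{ij}|)\le\tfrac12\sum_{i,j}r_{ij}^2(1-r_{ij}^2)=\tfrac12\ell(\mathbf R).$$

As $\ell(\mathbf R)=Ed\le Eh$, the expected loss is at most $\frac92\eta Eh$.

Altogether $E\Phi(\Pi)-\Phi(\mathbf R)\ge\frac12(\Delta-2\omega-9\eta)Eh$. Some outcome therefore satisfies the claim. ∎

From now on the sources have finite sixth moments. Put

$$m=\sup_{\|\mathbf r\|=1}E(\mathbf r\cdot\mathbf s)^6,\qquad\text{so that}\qquad1\le m\le15\max_jEs_j^6.\tag{2.8}$$

To see the upper bound, expand the sixth power and use $2|r_j^3r_l^3|\le r_j^4r_l^2+r_j^2r_l^4$. The expectation is at most $\max_jEs_j^6$ times

$$\sum r_j^6+25\sum r_j^4r_l^2+15\sum r_j^2r_l^2r_e^2\le15\|\mathbf r\|^6,$$

where the sums run over ordered tuples of distinct indices.

**Lemma 4.** *Let $\psi\in C^2(\mathbb R)$ satisfy $\psi'(0)=0$ and $|\psi''(y)|\le\beta(1+y^4)$, and put $F(\mathbf r)=E\psi(\mathbf r\cdot\mathbf s)$. Along every unit-speed great circle, $|F''|\le4\beta m$. Moreover, both $F$ and $-F$ satisfy condition 2.7 with $\eta=7\beta m$.*

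**Proof.** For orthonormal $\mathbf u,\mathbf v$, put $y=(\mathbf u\cos\theta+\mathbf v\sin\theta)\cdot\mathbf s$, $\dot y=dy/d\theta$, and $f(\theta)=E\psi(y)$. The sixth moments justify differentiating under the expectation. By Hölder's inequality,

$$|f''|=\big|E[\psi''(y)\dot y^2-\psi'(y)y]\big|\le\beta E\big[(1+y^4)\dot y^2+y^2+y^6/5\big]\le4\beta m.$$

If $\mathbf u=\pm\mathbf e_j$, then $\mathbf v\cdot\mathbf s$ is centered and independent of $\mathbf u\cdot\mathbf s$, so $f'(0)=f'(\pi)=0$. On $[0,\pi]$ we get

$$|f'(\theta)|\le4\beta m\min(\theta,\pi-\theta)\le2\pi\beta m\sin\theta.$$

Integration gives $|f(\theta)-f(0)|\le7\beta m(1-\cos\theta)$. ∎

**Theorem 3.** *Suppose that $\log p_i(y)=k_iy^4+a_iy^3+\psi_i(y)$ up to a quadratic polynomial, where $\psi_i\in C^2$ and $|\psi_i''(y)|\le\beta(1+y^4)$. Compute $\Delta$ and $\omega$ from these $a_i$ and $k_i$. If*

$$\Delta>2\omega+63\beta m,$$

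*then every global maximizer of the exact likelihood $L$ on the orthogonal matrices is separating.*

**Proof.** Absorbing a linear term into the polynomial, assume $\psi_i'(0)=0$. On orthogonal matrices, $L$ equals $J(\mathbf R)+\sum_iE\psi_i(\mathbf r_i\cdot\mathbf s)$ plus a constant. Apply lemmas 4 and 3. ∎

Finally we drop orthogonality. Fix a gain $0<t\le1/4$, and use the models

$$p_i(y)\propto\exp\{-y^2/2+\varepsilon_i\xi(ty)\},\qquad\xi(x)=x^2/2-\log\cosh x,\tag{2.9}$$

with $\varepsilon_i=1$ for $i\le n_+$ and $\varepsilon_i=-1$ for $i>n_+$. Their scores are a linear term plus $\varepsilon_it\tanh(ty)$, the form used in Extended Infomax.

The kurtosis of $p_i$ has the sign $\varepsilon_i$. For $\varepsilon_i=-1$, the pdf is that of a gaussian plus an independent symmetric two-point variable. For $\varepsilon_i=1$, the product formula for $\cosh$ gives $1/\cosh x=Ee^{-x^2Z}$, with $Z$ a sum of independent exponential variables. The pdf is then a nondegenerate scale mixture of centered gaussians, which has positive kurtosis.

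**Theorem 4.** *For the models 2.9, put $\delta=\min_{i\ne j}(\varepsilon_i\nu_i+\varepsilon_j\nu_j)$, and suppose that*

$$t^2\le\frac{|\delta|}{2000\,m}.\tag{2.10}$$

1. *If $\delta>0$, then $L$ attains its maximum over all invertible matrices, and every global maximizer is separating.*
2. *If $\delta<0$, no separating matrix is even a local maximizer of $L$.*

**Proof.** Put $N(\mathbf r)=E\xi(t\,\mathbf r\cdot\mathbf s)$. Dropping a constant,

$$L(\mathbf R)=\log|\det\mathbf R|+\sum_i\big[-\|\mathbf r_i\|^2/2+\varepsilon_iN(\mathbf r_i)\big].$$

Since $\xi''=\tanh^2$, we have $0\le\xi''(x)\le\min(1,x^2)$ and $|\xi''(x)-x^2|\le\frac23x^4$. Fourth moments of unit projections of $\mathbf s$ are at most $\sqrt m$, by the Cauchy-Schwarz inequality. Consequently

$$\nabla N(\mathbf 0)=\mathbf 0,\qquad\|\nabla^2N(\mathbf r)\|\le\min\big(t^2,\ t^4\sqrt m\,\|\mathbf r\|^2\big).\tag{2.11}$$

By independence, $\nabla N(\rho\mathbf u)$ is a multiple of $\mathbf u$ whenever $\mathbf u=\pm\mathbf e_j$.

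*Step 1: Reduction to orthogonal matrices.* For a unit vector $\mathbf q$, define

$$G_i(\mathbf q)=\max_{\mathbf r\cdot\mathbf q>0}\big[\log(\mathbf r\cdot\mathbf q)-\|\mathbf r\|^2/2+\varepsilon_iN(\mathbf r)\big].\tag{2.12}$$

The bracket is strictly concave and tends to $-\infty$ at the boundary and at infinity, so it has a unique maximizer. If $\mathbf q=\pm\mathbf e_j$, the best point on the ray through $\mathbf q$ is stationary, and hence is this maximizer.

Write $\mathbf R=\mathbf{PQ}$ with $\mathbf P$ positive definite and $\mathbf Q$ orthogonal, so that $P_{ii}=\mathbf r_i\cdot\mathbf q_i$. Hadamard's inequality $\det\mathbf P\le\prod_iP_{ii}$ gives

$$L(\mathbf R)\le\Phi(\mathbf Q):=\sum_iG_i(\mathbf q_i),\tag{2.13}$$

and the inequality is strict unless $\mathbf P$ is diagonal. For a signed permutation $\Pi$, the previous paragraph shows that $\Phi(\Pi)$ is the value of $L$ at a row scaling of $\Pi$.

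*Step 2: The scale of the maximizer.* Let $\mathbf r$ attain the maximum in equation 2.12, and put $\rho=\mathbf r\cdot\mathbf q\le\|\mathbf r\|$. Then

$$\mathbf q/\rho-\mathbf r+\varepsilon_i\nabla N(\mathbf r)=\mathbf 0,\qquad\|\nabla N(\mathbf r)\|\le t^2\|\mathbf r\|.\tag{2.14}$$

The inner product with $\mathbf r$ gives $\|\mathbf r\|^2\le1/(1-t^2)\le\frac{16}{15}$. The inner product with $\rho\mathbf q$ then gives $|\rho^2-1|\le\frac{16}{15}t^2$. Hence $\psi_\rho(y)=\xi(t\rho y)-t^4y^4/12$ satisfies

$$|\psi_\rho''(y)|\le\tfrac23t^6\rho^6y^4+|\rho^4-1|t^4y^2\le t^6(0.81y^4+2.21y^2)\le2t^6(1+y^4).\tag{2.15}$$

For every unit vector $\mathbf v$,

$$N(\rho\mathbf v)=\frac{t^4}{12}\Big(3+\sum_j\nu_jv_j^4\Big)+E\psi_\rho(\mathbf v\cdot\mathbf s).\tag{2.16}$$

*Step 3: Verification of condition 2.7.* Write $\mathbf r=\rho\mathbf q+\mathbf z$ with $\mathbf z\perp\mathbf q$. Let $\mathbf g$ be the component of $\nabla N(\rho\mathbf q)$ orthogonal to $\mathbf q$. By equation 2.11,

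$$\varepsilon_iN(\mathbf r)-\tfrac12\|\mathbf z\|^2\le\varepsilon_iN(\rho\mathbf q)+\|\mathbf g\|\|\mathbf z\|-\tfrac{1-t^2}2\|\mathbf z\|^2\le\varepsilon_iN(\rho\mathbf q)+\|\mathbf g\|^2.$$

Let $\mathbf u=\pm\mathbf e_j$. Using $\rho\mathbf u$ as a trial point for $G_i(\mathbf u)$, we obtain

$$G_i(\mathbf q)-G_i(\mathbf u)\le\varepsilon_i[N(\rho\mathbf q)-N(\rho\mathbf u)]+\|\mathbf g\|^2.\tag{2.17}$$

By equation 2.11, $\nabla N(\rho\mathbf q)$ is within $t^4\sqrt m\rho^3\|\mathbf q-\mathbf u\|$ of $\nabla N(\rho\mathbf u)$. The latter is a multiple of $\mathbf u$ of length at most $t^4\sqrt m\rho^3$. The component of $\mathbf u$ orthogonal to $\mathbf q$ has length at most $\|\mathbf q-\mathbf u\|$. Therefore

$$\|\mathbf g\|^2\le4t^8m\rho^6\|\mathbf q-\mathbf u\|^2=8t^8m\rho^6(1-\mathbf q\cdot\mathbf u)\le t^6m(1-\mathbf q\cdot\mathbf u).$$

Insert equation 2.16 into 2.17, and apply lemma 4 with $\beta=2t^6$. It follows that

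$$F_i(\mathbf q)=G_i(\mathbf q)-\frac{\varepsilon_it^4}{12}\sum_j\nu_jq_j^4$$

satisfies condition 2.7 with $\eta=15t^6m$.

*Step 4: The case $\delta>0$.* Take $a_i=0$ and $k_i=\varepsilon_it^4/12$ in lemma 3. Then $\omega=0$, and condition 2.10 gives $\Delta=t^4\delta/12>135t^6m=9\eta$.

Let $\Phi^*$ be the largest value of $\Phi$ on signed permutations. By step 1, $L$ takes the value $\Phi^*$ at a separating matrix. If $\mathbf R=\mathbf{PQ}$ is not separating, then $\mathbf Q$ is not separating or $\mathbf P$ is not diagonal. In the first case, $L(\mathbf R)\le\Phi(\mathbf Q)<\Phi^*$. In the second, $L(\mathbf R)<\Phi(\mathbf Q)\le\Phi^*$. This proves part 1.

*Step 5: The case $\delta<0$.* Pairs with $i\le n_+<j$ have sum $\nu_i-\nu_j\ge0$. So $\delta$ equals $\nu_{n_+-1}+\nu_{n_+}$ or $-\nu_{n_++1}-\nu_{n_++2}$. In the first case, any $n_+$ sources include two whose kurtoses sum to at most $\delta$, and the second case is symmetric. Thus every assignment $\pi$ of sources to outputs has $\varepsilon_i\nu_{\pi(i)}+\varepsilon_j\nu_{\pi(j)}\le\delta$ for some $i\ne j$.

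Suppose a separating matrix with rows $\rho_i\mathbf u_i$, where $\rho_i>0$ and $\mathbf u_i=\pm\mathbf e_{\pi(i)}$, is a local maximizer. By concavity in the scales, each row attains $G_i(\mathbf u_i)$, so estimate 2.15 applies to each $\rho_i$. Rotate the two directions $\mathbf u_i,\mathbf u_j$ just found in their plane, keeping the scales fixed. The determinant and row norms do not change. By equation 2.16 and lemma 4, the second derivative of $L$ at angle zero is at least $t^4|\delta|/3-16t^6m>0$. This is a contradiction. ∎

**Remark 2.** Under one-bit matching, $\delta\ge2\min_j|\nu_j|$. By equation 2.8, the conjecture therefore holds for the exact objective 1.2 whenever

$$t^2\le\frac{\min_j|\nu_j|}{15000\max_jEs_j^6}.$$

The sources may be skewed, multimodal, or discrete, and there may be any number of them. It is a familiar observation that tanh with a small gain behaves like a cubic. Taylor expansion alone, however, only places the maximizers near separating matrices for fixed $n$. Theorem 4 gives exact separation, uniformly in $n$.

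## 3 A Study on the Sharpness of the Conditions

### 3.1 On the Breakpoint in the Model Skewness

Let $|U|\ge2$, $V\ne\emptyset$, $0<\kappa<1$, and $\gamma>0$. For arbitrary $a_i$, put $\bar\alpha=\max_U|a_i|-\min_V|a_i|$, and take

$$k_i=\nu_i=\kappa,\ \ \gamma_i=0\quad(i\in U),\qquad k_i=\nu_i=-1,\ \ \gamma_i=\gamma\quad(i\in V).\tag{3.1}$$

All bits match, and condition 2.6 reads $\bar\alpha\gamma\le1+\kappa^2$.

**Proposition 1.** *If $\bar\alpha\gamma>(1+\kappa)^2$, no global maximizer of $J$ on the orthogonal matrices is separating.*

**Proof.** Suppose a signed permutation with support $T$ is a maximizer. Its signs are optimal, so its value is $\sum_T(|a_i\gamma_j|+w_{ij})$. If $T\subset(U\times U)\cup(V\times V)$, exchanging the sources of the two rows that define $\bar\alpha$ gains $\bar\alpha\gamma-(1+\kappa)^2>0$. Hence $T$ has a cell in $V\times U$, of weight $-\kappa$.

Any other column in $U$ has a cell of $T$ with weight $w\le\kappa^2$. Rotate these two columns by an angle $\theta$. Their sources are unskewed, so $J_3$ is unchanged. Meanwhile $J_4$ increases by $2(\kappa-w)\theta^2+O(\theta^4)$, which is positive for small $\theta\ne0$. ∎

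Letting $\kappa\to0$ shows that the right side of condition 2.6 cannot be multiplied by any constant greater than 1.

The proposition also gives a converse to the last assertion of theorem 2. Let $|U|,|V|\ge2$, and suppose the $|a_i|$ are not all equal. Then $\bar\alpha>0$, possibly after exchanging $U$ and $V$, which amounts to negating all $k_i$ and $\nu_j$. A large $\gamma$ now destroys separation. Hence, *when each sign occurs at least twice, a vector $(a_i)$ guarantees separation for all matched kurtoses and all source skewnesses if and only if $|a_1|=\dots=|a_n|$.*

These examples arise from genuine pdf's. Multiplying all $(\gamma_j,\nu_j)$, or all $(a_i,k_i)$, by a small positive number leaves the maximizers unchanged. By linear independence, there are bounded functions $f_3,f_4$ such that, for $0\le e\le4$, the integral $\int gf_lH_e$ equals $l!$ if $e=l$ and 0 otherwise. After scaling, the source pdf's $g(1+\gamma_jf_3/6+\nu_jf_4/24)$ and the models $p_i\propto g\exp(a_if_3+k_if_4)$ have the required coefficients. The model kurtosis is $24k_i+O(a_i^2+k_i^2)$, which then has the sign of $k_i$.

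Liu et al. (2004) suggested that skewness causes failure by reversing the sign of some $k_i$. Proposition 1 exhibits a different mechanism, in which every sign is correct.

### 3.2 On the Breakpoint in the Gain

Some restriction on the gain is to be expected from Mathis and Douglas (2002). The next example shows that condition 2.10 can be improved only in its constant.

**Proposition 2.** *For every $0<t\le1/4$, there are two identically distributed sources of positive kurtosis such that, with $\varepsilon_1=\varepsilon_2=1$, we have $t^2\le49\delta/m$ and no separating matrix is a local maximizer of $L$.*

**Proof.** Put $B=4/t$ and $\lambda=3/B^4$. Let $s$ be symmetric, equal to $\pm B$ with total probability $\lambda$ and to $\pm b$ otherwise, where $(1-\lambda)b^2=1-3/B^2$. Then $Es^2=1$, $b^2\le1$, and $\nu=(1-\lambda)b^4\in[\frac12,1]$, so $\delta\ge1$. Also $48/t^2\le Es^6\le49/t^2$, and

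$$E(s_1\cos\theta+s_2\sin\theta)^6=Es^6-3\sin^2\theta\cos^2\theta\,(Es^6-5Es^4)\le Es^6.$$

Hence $m\le49/t^2$, as required.

At a separating local maximizer, both rows have the same length $\rho$, by strict concavity in the scale. Since $x\xi'(x)\ge0$, equation 2.14 gives $1\le\rho^2\le\frac{16}{15}$. Put $\tau=t\rho$, so that $t^2\le\tau^2\le\frac1{15}$. The second derivative of $L$ under rotation is

$$2E[\tau^2\xi''(\tau s)-\tau s\,\xi'(\tau s)].$$

We use $\xi''(x)\ge\max(0,x^2-\frac23x^4)$ and $x\xi'(x)\le\min(x^2,x^4/3)$. The atoms $\pm b$ contribute at least $(1-\lambda)b^2\tau^4(1-\frac2{45}-\frac13)>\tau^4/2$ to the expectation. The atoms $\pm B$ contribute at least $-\lambda\tau^2B^2\ge-3\tau^4/16$. The second derivative is therefore positive, a contradiction. ∎

## 4 Conclusions

For the truncated objective with unskewed models, global separation is decided exactly by the pairwise condition 2.4, of which one-bit matching is a special case. Zero model skewness can be replaced by inequality 2.6, whose constant is optimal. For the exact likelihood without prewhitening, the conjecture holds for the models 2.9 under a bound on the gain that is independent of the dimension. We have not optimized the numerical constants in theorems 3 and 4, and we make no claim that nonseparating local maxima are absent.
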